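# Testing Symbolic Finite State Machines with Output Feedback Can Require Factorially Many Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Peleska reduce complete testing of symbolic finite state machines (SFSMs) to finite-alphabet testing when output assignments read only the current input. For a fixed reference model and fixed sets of guards and assignments, $2^{O(m)}$ tests then suffice against implementations with at most $m$ states. They propose extending the model to assignments that read previous outputs. We determine the worst-case cost of this extension for deterministic, completely specified machines whose guards still read only the current input.

For every $r\ge2$, we construct a one-state reference model with $r$ guards and $r+1$ admissible quadratic assignments over the integers whose smallest complete test suite has $(m!)^{r-1}2^{\pm O(m)}$ tests. Up to a factor $2^{O(m)}$, this is one test for each machine in the fault domain. The lower bound extends to adaptive randomised testers and to minimal reference models with $m$ states. The bound $2^{O(m)}$ survives if all assignments are affine. It also survives for integer polynomial assignments over a finite input domain if those of the reference model have integer polynomial inverses.

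## 1 Introduction

This article studies the number of tests needed when the output assignments of a *symbolic finite state machine* (SFSM) may read the previous output.

**Background.** Consider a minimal deterministic finite state machine (DFSM) with $r$ inputs and $n$ states. The W-method detects every inequivalent implementation with at most $m\ge n$ states using $O(n^2r^{m-n+1})$ tests [3, 16]. The exponential factor is necessary because the extra states can form a combination lock [10, 16].

Two lines of work carry this method over to machines with data. Stream X-machines have memory, but their testing method requires that an observed output identifies the function that produced it [6]. Huang and Peleska [4] allow different assignments to produce the same value, but admit no memory. Their fault domain is given by a state bound $m$, a finite guard set $G$ and a finite assignment set $E$. They reduce complete testing to DFSM testing over a finite representative input set [4, Theorems 4.1 and 4.2]. This gives $2^{O(m)}$ tests for fixed $G$, $E$ and reference model, and polynomially many tests for a reduced reference model with $m=n$. Their conclusion proposes assignments that depend on previous inputs or outputs as an extension.

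**Motivation.** Previous outputs appear to be a mild form of memory. The tester observes them, so an implementation cannot hide information in them. If the guards do not read them, they do not affect the control state either. One might therefore expect a lock with $m$ states to cost about $r^m$ tests, as before.

This expectation is wrong. To reach an output value on which two assignments differ, a test may have to traverse the implementation many times. In our main construction, a test that reveals the fault must spell out almost the whole transition table of the implementation.

**Main contributions.**

- For every $r\ge2$, we give a fixed one-state reference model, $r$ guards and $r+1$ quadratic assignments that require $(m!)^{r-1}2^{-o(m)}$ tests (Theorem 5.1). No fixed instance with $r$ guards requires more than $(m!)^{r-1}2^{O(m)}$ tests (Proposition 3.1).
- For affine assignments, $2^{O(m)}$ tests suffice, but the exponent depends on the number $d$ of output variables. For one-state reference models with $r\ge3$ inputs, at most $r+1$ assignments, $d\ge2$ and $m\ge r$, the worst case is $2^{\Theta(m\min\{d\log r,\;r\log m\})}$ (Theorem 6.1).
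- For integer polynomial assignments over a finite input domain, $2^{O(m)}$ tests suffice if the assignments of the reference model have integer polynomial inverses (Theorem 7.1). In this setting, factorial growth thus needs both non-linearity and irreversibility. Reading a bounded number of previous *inputs* does not cause it (Proposition 7.1).
- Factorial and exponential lower bounds persist, for quadratic and affine assignments respectively, when the reference model is minimal and $m=n$ (Theorem 8.1).

The lower bounds use only $r$ concrete inputs, all available to the tester. No choice of representative inputs can avoid them.

**Assumptions.** All machines are deterministic and completely specified. Guards read only the current input. All output variables are observed after each step. A reliable reset restores the initial state and a known initial output. We count test cases and, unless stated otherwise, asymptotic constants may depend on $G$, $E$ and the reference model.

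**Overview.** Section 2 defines the model, and Section 3 gives the general upper bound. Section 4 introduces the lower-bound method. Sections 5 and 6 treat quadratic and affine assignments. Section 7 gives two further exponential upper bounds, and Section 8 derives consequences. Sections 9 and 10 contain related work and conclusions.

## 2 Preliminaries

**SFSMs with feedback.** Fix an input domain $D_I$, an output domain $D_O$ and an initial output $y_0\in D_O$. A *guard* is a non-empty subset of $D_I$. An *assignment* is a function $e:D_I\times D_O\to D_O$. An *SFSM with feedback* over finite sets $G$ of guards and $E$ of assignments is a tuple $M=(Q,q_0,h)$, where $Q$ is finite, $q_0\in Q$ and
$$h\subseteq Q\times G\times E\times Q.$$
For each state $q$ and input $x$, exactly one transition $(q,g,e,q')\in h$ satisfies $x\in g$. The SFSMs of [4] are those whose assignments ignore their second argument.

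**Concrete semantics.** Write $\delta_M(\alpha)$ and $y_M(\alpha)$ for the state and output after $\alpha\in D_I^*$. Initially, $\delta_M(\varepsilon)=q_0$ and $y_M(\varepsilon)=y_0$. If $(\delta_M(\alpha),g,e,q')\in h$ and $x\in g$, then
$$\delta_M(\alpha x)=q',\qquad y_M(\alpha x)=e(x,y_M(\alpha)).$$
Machines $M$ and $M'$ are *equivalent* if $y_M=y_{M'}$.

**Fault domains and test suites.** The fault domain $\mathcal D(m,G,E)$ consists of the machines over $(G,E)$ with at most $m$ states. A *test* is an input sequence applied after a reset. Given a reference model $M$, a test *detects* $M'$ if $y_M$ and $y_{M'}$ differ on one of its prefixes. A test suite is *complete* if it detects every member of the fault domain that is inequivalent to $M$. We write $T(M,m)$ for the least size of a complete suite, leaving $G$ and $E$ implicit.

## 3 A general upper bound

A sequence $\alpha x$ *exposes* an assignment $e$ if
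$$e(x,y_M(\alpha))\ne y_M(\alpha x).$$
This condition refers only to the reference model.

**Lemma 3.1.** *A test detects $M'$ if and only if it has a non-empty prefix that exposes the assignment used by $M'$ in the last step of that prefix.*

*Proof.* As long as all earlier outputs agree, the next outputs differ exactly when the assignment used by $M'$ is exposed. Hence the first difference and the first exposure occur at the same step. ∎

**Proposition 3.1.** *Let $|G|=r$ and $|E|=t$. Every reference model $M$ satisfies*
$$T(M,m)\le rt\,m^3\,3^{rm}(m!)^{r-1}.$$
*The fault domain contains at most $m^2(3t)^{rm}(m!)^{r-1}$ pairwise inequivalent machines.*

*Proof.* The *control graph* of a machine is obtained by deleting unreachable states and erasing assignments. It is a partial function $Q\times G\to Q$ with an initial state.

We use the standard count of accessible automata. On the states $1,\dots,j$, with initial state $1$, there are at most $(j+1)^{rj}$ control graphs. All states are reachable, so each isomorphism class occurs $(j-1)!$ times. Moreover,
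$$\frac{(j+1)^j}{j!}=\prod_{i=1}^j(1+1/i)^i\le3^j.$$
There are therefore at most $j\,3^{rj}(j!)^{r-1}$ classes with $j$ states, and at most $m^23^{rm}(m!)^{r-1}$ in total. Each has at most $rm$ transitions, which gives the second claim.

For each class, each of its transitions and each $e\in E$, select one sequence that ends with this transition and exposes $e$, if one exists. By Lemma 3.1, the selected sequences form a complete suite. ∎

## 4 Masks and locks

In all lower bounds, $D_I$ has $r$ elements and $G$ consists of the singletons. The assignments do not read the input, so we write $e(y)$. The same proofs apply to any input domain partitioned into $r$ guards.

Choose an assignment $e_x$ for each input $x$. The reference model $M$ has one state and a loop $x/e_x$ for each $x$. Choose also an input $c$ and a further assignment $e^*$, and let $E=\{e_x\mid x\in D_I\}\cup\{e^*\}$.

**Definition 4.1.** The *mask* is the language
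$$\mathcal V=\{\alpha\in D_I^*\mid e^*(y_M(\alpha))\ne e_c(y_M(\alpha))\}.$$
A *lock* is a partial deterministic automaton over $D_I$ with one initial and one final state. A *key* of a lock is a word in $\mathcal V$ that leads from the initial to the final state. A family of locks is *independent* if every lock has a key and no key of one lock is a prefix of, or equal to, a key of another.

A lock $A$ defines a machine $M_A$. Send all undefined transitions to a new sink state. Label each $x$-transition with $e_x$, except that the $c$-transition of the final state receives $e^*$.

**Lemma 4.1.** *If there is an independent family of $K$ locks with at most $m-1$ states each, then $T(M,m)\ge K$.*

*Suppose also that an adaptive randomised tester gives the correct verdict with probability at least $2/3$ on every member of $\mathcal D(m,G,E)$. When run on $M$, it executes at least $K/3$ tests in expectation.*

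*Proof.* By Lemma 3.1, a test detects $M_A$ exactly when it has a prefix $\alpha c$ with $\alpha$ a key of $A$. Thus every $M_A$ is inequivalent to $M$. By independence, no test detects two of them. This proves the first claim.

Run the tester on $M$ and on $M_A$ with the same random choices. The runs coincide until a test detects $M_A$. Their acceptance probabilities differ by at least $1/3$, so the run on $M$ contains such a test with probability at least $1/3$. Summing over the locks proves the second claim. ∎

The second claim also applies to exact learning from membership queries, since the learned model can be compared with $M$.

**Example 1 (Three output variables).** Let the output be $(u,v,z)\in\mathbb Z^3$, initially $(1,0,1)$. There are four inputs, with assignments
$$e_{\mathsf{up}}=(u-1,\,v+1,\,zu),\qquad e_{\mathsf{next}}=(v+1,\,0,\,z),\qquad e_{\mathsf{jump}}=e_{\mathsf{down}}=(u,v,z).$$
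Let $c=\mathsf{jump}$ and $e^*=(u,v,0)$. The mask consists of the words after which $z\ne0$.

For $f:\{1,\dots,N\}\to\{0,\dots,N-1\}$, define a lock with states $s_0,\dots,s_{N+1}$ and $s'_0,\dots,s'_{N-1}$. The initial state is $s_0$, the final state is $s_{N+1}$, and the transitions are
$$s_i\xrightarrow{\mathsf{up}}s_{i+1},\qquad s_i\xrightarrow{\mathsf{jump}}s'_{f(i)},\qquad s'_j\xrightarrow{\mathsf{down}}s'_{j-1},\qquad s'_0\xrightarrow{\mathsf{next}}s_0,$$
whenever the indices are in range.

A word reaches the final state exactly when it consists of rounds $\mathsf{up}^i\,\mathsf{jump}\,\mathsf{down}^{f(i)}\,\mathsf{next}$, followed by $\mathsf{up}^{N+1}$. The value $z$ stays non-zero exactly when the first climb has height $1$ and each later climb exceeds its predecessor by at most $1$. Keys therefore exist, and each contains a round of every height $1,\dots,N$. These rounds determine $f$, so the family is independent. Hence
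$$T(M,2N+3)\ge N^N.$$
The argument is unchanged for the saturating assignment $e_{\mathsf{up}}=(\max(u-1,0),\,v+1,\,\min(z,u))$.

## 5 Quadratic assignments

Example 1 uses most of its transitions for bookkeeping. To match Proposition 3.1, almost every state must have $r-1$ freely chosen successors. No input is then left to mark the end of a round. We use a long run of one input instead.

Let $r\ge2$ and $p=r-1$. The inputs are $a,c_0,\dots,c_{p-1}$, with indices read modulo $p$. Write $b=c_0$, and take $c=b$ in Definition 4.1. Let $\eta_\nu=1$ if $\nu\equiv p-1\pmod p$, and $\eta_\nu=0$ otherwise.

### 5.1 The mask

Let $\mathcal V$ consist of the words
$$\Bigl(\prod_{\nu=0}^{R-1}a^{i_\nu}\,c_\nu\,a^{j_\nu}\,b^{k_\nu}\Bigr)a^{i_R},\qquad R\ge0,\tag{1}$$
in which all exponents except possibly $i_0$ are positive and
$$i_0\le1,\qquad i_{\nu+1}\le i_\nu+\eta_\nu,\qquad i_{\nu+1}\le k_\nu\qquad(0\le\nu<R).\tag{2}$$

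**Lemma 5.1.** *The language $\mathcal V$ is the mask of $r+1$ assignments on $\mathbb Z^{40p+1}$. Each assignment is linear in all components but one, and that component is the product of a variable and a linear form.*

*Proof.* Consider the following partial automaton with $4p$ phases and integer counters $u,v,w$. It starts in phase $(0,\mathsf{climb})$ with $(u,v,w)=(1,0,1)$. The index $\gamma$ ranges over the residues modulo $p$. Each step has a *factor*, evaluated before the update.

| Phase | Input | Next phase | New counters | Factor |
|---|---|---|---|---|
| $(\gamma,\mathsf{climb})$ | $a$ | $(\gamma,\mathsf{climb})$ | $(u-1,v+1,w-1)$ | $uw$ |
| $(\gamma,\mathsf{climb})$ | $c_\gamma$ | $(\gamma,\mathsf{jump})$ | $(v+\eta_\gamma,0,0)$ | $1$ |
| $(\gamma,\mathsf{jump})$, $(\gamma,\mathsf{read})$ | $a$ | $(\gamma,\mathsf{read})$ | $(u,v,w)$ | $1$ |
| $(\gamma,\mathsf{read})$, $(\gamma,\mathsf{back})$ | $b$ | $(\gamma,\mathsf{back})$ | $(u,v,w+1)$ | $1$ |
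| $(\gamma,\mathsf{back})$ | $a$ | $(\gamma+1,\mathsf{climb})$ | $(u-1,v+1,w-1)$ | $uw$ |

A word leads to a climb phase exactly when it has the form (1), with the stated positivity conditions. The block $a^{i_{\nu+1}}$ starts with counters $(i_\nu+\eta_\nu,0,k_\nu)$. For non-negative $u,w$, the factors $(u-j)(w-j)$, $0\le j<i$, are all non-zero exactly when $i\le\min(u,w)$. Thus all factors of the run are non-zero exactly when (2) holds.

There are ten monomials $\mu$ of degree at most two in $u,v,w$. For each phase $\varphi$ and each such $\mu$, introduce an output variable $Y_{\varphi,\mu}$. It holds $\mu(u,v,w)$ if the current phase is $\varphi$, and $0$ otherwise. After an undefined step, all these variables are $0$.

The counter updates are affine, so they send each $\mu$ to a polynomial of degree at most two. Hence every input $x$ acts on the vector $Y$ by an integer matrix $A_x$. Its factor is a linear form $\theta_x(Y)$, taken to be $0$ for undefined steps. The linear form $\kappa(Y)=\sum_\gamma Y_{(\gamma,\mathsf{climb}),1}$ indicates the climb phases.

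Add a variable $z$, initially $1$, and define
$$e_x(Y,z)=(A_xY,\;z\,\theta_x(Y)),\qquad e^*(Y,z)=(A_bY,\;z\,(\theta_b+\kappa)(Y)).$$
In the reference model, $z$ is the product of all factors so far. The assignments $e^*$ and $e_b$ differ exactly when $z\,\kappa(Y)\ne0$, that is, after the words of $\mathcal V$. ∎

### 5.2 The locks

Let $m\ge16$, $N=m-4$ and $L=\lceil\sqrt N\rceil$. Then $L\ge4$ and $N\ge3L$. Put $I=\{L,\dots,N-2L\}$. Consider the integer-valued functions $f$ on $\{1,\dots,N-1\}\times\{0,\dots,p-1\}$ with
$$s+L\le f(s,\gamma)\le N-L\quad(s\in I),\qquad f(s,\gamma)=N+1\quad(s\notin I).$$
For $s\in I$, each value has $N-2L-s+1$ choices. The number of functions is therefore
$$K=\bigl((N-3L+1)!\bigr)^p.\tag{3}$$

The lock $A_f$ has the $m-1$ states $0,\dots,N+2$, initial state $0$ and final state $N$. Its transitions are
$$s\xrightarrow{a}s+1\ \ (0\le s\le N+1),\qquad s\xrightarrow{c_\gamma}f(s,\gamma)\ \ (1\le s\le N-1),\qquad N+2\xrightarrow{b}0,\qquad 0\xrightarrow{b}0.$$
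For $s\in I$, a *record for $(s,\gamma)$* is a word $b^La^sc_\gamma a^jb^L$ with $j\ge1$. We call $j$ its *value*.

**Lemma 5.2.** *In $A_f$, the word $b^L$ is defined only at the states $0$ and $N+2$, and it leads to $0$. If a word defined in $A_f$ contains a record for $(s,\gamma)$ as a contiguous subword, the value of that record is $N+2-f(s,\gamma)$.*

*Proof.* A $b$-step from $I$ increases the state by at least $L$ and ends at or below $N-L$. Hence there are at most $(N-2L)/L\le L-2$ consecutive such steps. From any other state in $\{1,\dots,N+1\}$, a $b$-step is undefined or leads to $N+1$, where $b$ is undefined. At most $L-1$ consecutive $b$-steps are therefore possible from $\{1,\dots,N+1\}$. This proves the first claim.

In a record, the first $b^L$ leads to $0$. The word $a^sc_\gamma a^j$ then leads to $f(s,\gamma)+j>0$. Since $b^L$ is defined there, this state is $N+2$. ∎

**Lemma 5.3.** *Every $A_f$ has a key of length $O(rm^2)$. Every key of $A_f$ contains a record for each $s\in I$ and each $\gamma\in\{0,\dots,p-1\}$.*

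*Proof.* The word
$$\Bigl(\prod_{s=1}^{N-1}\prod_{\gamma=0}^{p-1}a^s\,c_\gamma\,a^{N+2-f(s,\gamma)}\,b^N\Bigr)a^N$$
satisfies (1) and (2) and leads to $N$. It is a key of the stated length.

Now write an arbitrary key in the form (1). Since $i_0\le1<N$, we have $R\ge1$. The state before the last block is $N-i_R$, and it was entered by $b$. Every state below $N$ that can be entered by $b$ is at most $N-L$. Thus $i_R\ge L$, and (2) gives $k_{R-1}\ge L$. By Lemma 5.2, the last block starts in state $0$. Hence $i_R=N$.

Define $P_\nu=p\,i_\nu+(\nu\bmod p)$. By (2),
$$P_0\le p,\qquad P_{\nu+1}\le P_\nu+1,\qquad P_R\ge pN.$$
Fix $s\in I$ and $\gamma$, so that $p<ps+\gamma<pN$. Let $\nu$ be the last index with $P_\nu\le ps+\gamma$. Then $\nu<R$ and $P_{\nu+1}>ps+\gamma$, which forces $P_\nu=ps+\gamma$. It follows that $\nu\ge1$, $i_\nu=s$, $\nu\equiv\gamma\pmod p$ and $i_{\nu+1}\ge s$.

By (2), both $k_{\nu-1}$ and $k_\nu$ are at least $s\ge L$. The key therefore contains $b^La^sc_\gamma a^{j_\nu}b^L$. ∎

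### 5.3 The factorial bound

**Theorem 5.1.** *For every $r\ge2$, there are $r$ disjoint guards, $r+1$ quadratic assignments on $\mathbb Z^{40r-39}$ and a one-state reference model $M$ over them such that, for all $m\ge16$,*
$$\frac{(m!)^{r-1}}{m^{(r-1)(3\sqrt m+6)}}\;\le\;T(M,m)\;\le\;r(r+1)\,m^3\,3^{rm}\,(m!)^{r-1}.$$
*Adaptive randomised testers with error probability at most $1/3$ need at least one third of the lower bound in expectation.*

*Proof.* Use the assignments of Lemma 5.1. Suppose that a key of $A_f$ is a prefix of a key of $A_{f'}$. It is then defined in both locks. By Lemma 5.3, it contains a record for every $(s,\gamma)$ with $s\in I$. Lemma 5.2 gives $f=f'$. The locks are thus independent, and Lemma 4.1 applies with $K$ as in (3). Finally,
$$(N-3L+1)!=(m-3L-3)!\ge m!/m^{3L+3},\qquad 3L+3\le3\sqrt m+6.$$
The upper bound is Proposition 3.1. ∎

If $C(m)$ denotes the number of inequivalent machines in this fault domain, Proposition 3.1 gives $T(M,m)\ge C(m)\,2^{-O(m)}$. Choosing a separate test for every faulty machine is therefore optimal up to a factor $2^{O(m)}$.

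**Remark 1.** Two DFSMs with $s$ inputs and at most $m'$ states are equivalent if they agree on all $s^{2m'-1}$ words of length $2m'-1$ [10]. A reduction that translates every complete suite for such DFSMs, test by test, into a complete suite for Theorem 5.1 must have $m'\log s=\Omega(m\log m)$. In particular, a fixed alphabet and a state bound $O(m)$, as in [4], cannot suffice.

## 6 Affine assignments

Let $D_O=\mathbb F^d$ for a field $\mathbb F$. An assignment is *affine* if $e(x,y)=A_e(x)y+b_e(x)$. The coefficients may depend arbitrarily on $x$.

### 6.1 An upper bound

The next proof is the usual dimension argument for weighted automata [15].

**Proposition 6.1.** *Suppose that $M$ has $n$ states and that all assignments in $M$ and $E$ are affine. There is a finite set $\Sigma\subseteq D_I$, independent of $m$, such that $\Sigma^{(d+1)(m+n)}$ is complete.*

*Proof.* Let $\Phi(x)$ be the finite vector of all values $\mathbf 1_g(x)\phi(x)$, where $g$ is a guard in $M$ or $G$, and $\phi$ is $1$ or a coefficient function of an assignment in $M$ or $E$. Choose a finite $\Sigma$ such that $\Phi(\Sigma)$ and $\Phi(D_I)$ span the same space.

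Encode a state $q$ with output $y$ by a vector with one block per state. Block $q$ is $(1,y)$ and the others are zero. For $M'\in\mathcal D(m,G,E)$, concatenate the encodings of $M$ and $M'$ after $\alpha$ into a vector $v(\alpha)$ of dimension at most $k=(d+1)(m+n)$. Then $v(\alpha x)=U(x)v(\alpha)$, where the matrix $U(x)$ depends linearly on $\Phi(x)$. So every $U(x)$ is a linear combination of the $U(x')$, $x'\in\Sigma$.

The spans of $v(\Sigma^{\le j})$ grow strictly until they are invariant under these matrices. Hence the span of $v(\Sigma^{\le k})$ contains every $v(\alpha)$. The difference $y_M(\alpha)-y_{M'}(\alpha)$ is linear in $v(\alpha)$. If it vanishes on $\Sigma^{\le k}$, it vanishes everywhere. ∎

### 6.2 A matching lower bound

**Lemma 6.1.** *Let $\lambda\ge2$ and $p,\ell\ge1$ satisfy $\lambda+p\le r$ and $p(\ell+1)\le d$, and put $B=\lambda^\ell$. There are at most $r+1$ linear assignments, under which all variables stay in $\{0,1\}$, with the following property. For every positive multiple $N$ of $B$, their mask admits an independent family of $N$-state locks of size*
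$$K\ge\max\bigl\{B^{N/2},\;B^N/(N+1)^B\bigr\}^{\,p}.$$

*Proof.* Choose a set $\Lambda$ of $\lambda$ inputs and $p$ further inputs $c_1,\dots,c_p$. Arrange $p(\ell+1)$ variables in a cycle. Position $\gamma(\ell+1)$ *admits* only $c_\gamma$, and every other position admits exactly the inputs in $\Lambda$. Initially, the first variable is $1$ and the others are $0$.

The assignment $e_x$ copies variable $j$ to the next position if position $j$ admits $x$, and writes $0$ there otherwise. Unused variables stay $0$. Take $c=c_p$ and $e^*=0$. Then
$$\alpha\in\mathcal V\iff\alpha c_p\in(\Lambda^\ell c_1\,\Lambda^\ell c_2\cdots\Lambda^\ell c_p)^+.$$

Let $N=kB$. The locks have state set $\{1,\dots,k\}\times\Lambda^\ell$. Their transitions on $\Lambda$ are the rotations $(j,xw)\xrightarrow{x}(j,wx)$. Hence the only word of $\Lambda^\ell$ defined at a state $(j,w)$ is $w$, and it returns to that state.

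For each $\gamma$, choose a list $w_{1,\gamma},\dots,w_{N,\gamma}$ containing every word of $\Lambda^\ell$ exactly $k$ times. Put $s_{i,\gamma}=(j,w_{i,\gamma})$ if entry $i$ is the $j$-th occurrence of its word in this list. For fixed $\gamma$, this enumerates the states. Add the transitions
$$s_{i,\gamma}\xrightarrow{c_\gamma}s_{i,\gamma+1}\ \ (\gamma<p),\qquad s_{i,p}\xrightarrow{c_p}s_{i+1,1}\ \ (i<N).$$
The initial state is $s_{1,1}$ and the final state is $s_{N,p}$.

The mask and the lock together determine each successive input. The only key $\alpha$ satisfies
$$\alpha c_p=\prod_{i=1}^N\prod_{\gamma=1}^pw_{i,\gamma}\,c_\gamma.$$
Different choices of lists give different keys of equal length, so the family is independent.

Each list has $N!/(k!)^B$ choices. This is the largest of at most $(N+1)^B$ multinomial coefficients with sum $B^N$. By concatenating permutations of $\Lambda^\ell$, it is also at least $(B!)^k\ge B^{N/2}$. ∎

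**Theorem 6.1.** *Let $r\ge3$ and $d\ge2$. Consider instances with $r$ inputs, singleton guards, at most $r+1$ affine assignments on $\mathbb F^d$ and a one-state reference model over them.*

1. *For $m\ge r$, the largest value of $T(M,m)$ is $2^{\Theta(m\min\{d\log r,\;r\log m\})}$, with absolute constants.*
2. *Every instance satisfies $T(M,m)\le r^{(d+1)(m+1)}$. One fixed instance satisfies $T(M,m)\ge B^m/(Bm)^B$ for all $m>B$, where $B=(r-1)^{d-1}$.*

*Proof.* The upper bounds follow from Propositions 3.1 and 6.1. For the lower bounds, apply Lemmas 6.1 and 4.1 with $N=B\lfloor(m-1)/B\rfloor$.

For the second claim, take $p=1$, $\lambda=r-1$ and $\ell=d-1$. Then $m-B\le N\le m-1$, which gives the bound.

For the first claim, take
$$\lambda=\lceil r/2\rceil,\qquad \ell=\min\{d-1,\lfloor\log_\lambda(m-1)\rfloor\},\qquad p=\min\{\lfloor r/2\rfloor,\lfloor d/(\ell+1)\rfloor\}.$$
These values are admissible, and $B\le m-1$. Hence $N\ge(m-1)/2$ and
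$$\log K\ge\tfrac14(m-1)\,p\,\ell\log\lambda.$$
If $p=\lfloor d/(\ell+1)\rfloor$, then $p\ell\ge d/4$. Since $\lambda^2\ge r$, we obtain $\log K=\Omega(md\log r)$.

Otherwise, $p=\lfloor r/2\rfloor\ge r/3$ and $d\ge2(\ell+1)$. Then $\ell=\lfloor\log_\lambda(m-1)\rfloor$, so $\ell\log\lambda\ge\frac12\log(m-1)$. We obtain $\log K=\Omega(mr\log m)$. ∎

For fixed $r\ge3$, logarithmically many Boolean output variables thus already force $m^{\Omega(m)}$ tests. Here the assignments depend on $m$, whereas those of Theorem 5.1 do not.

## 7 Further cases with exponential test suites

### 7.1 Reversible polynomial assignments

Let $D_I$ be finite and $D_O=\mathbb Z^d$. Suppose that, for each fixed input, every assignment in $M$ and $E$ is a polynomial map with integer coefficients. Call $M$ *reversible* if, for each of its transitions $(q,g,e,q')$ and each $x\in g$, the map $e(x,\cdot)$ has a polynomial inverse with integer coefficients. An example is $(u,v)\mapsto(u+1,\,v+u^2)$. The other members of $E$ need not be invertible.

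We use the following case of a theorem of Poonen [13, Theorem 1]. Here $\mathbb Z_3\langle X\rangle$ is the ring of power series over the $3$-adic integers whose coefficients tend to zero.

> If $f\in\mathbb Z_3\langle X_1,\dots,X_d\rangle^d$ satisfies $f(X)\equiv X\pmod3$ coefficientwise, then there is $H\in\mathbb Z_3\langle X_1,\dots,X_d,k\rangle^d$ such that $H(X,k)$ is the $k$-th iterate of $f$ for every integer $k\ge0$.

Fix $M'\in\mathcal D(m,G,E)$, and let $M$ be reversible with $n$ states. Let $J(\alpha)$ be the Jacobian matrix at $y_0$ of the composition of the maps applied by $M$ along $\alpha$. It is invertible over $\mathbb Z$. The *signature* of $\alpha$ is
$$\bigl(\delta_M(\alpha),\ \delta_{M'}(\alpha),\ y_M(\alpha)\bmod9,\ J(\alpha)\bmod3\bigr).$$
The signature of $\alpha x$ is determined by $x$ and the signature of $\alpha$. Signatures therefore form a deterministic automaton with at most $S=mn\,9^d3^{d^2}$ states. Each path $\beta$ in this automaton determines the polynomial automorphism $F_\beta$ that $M$ applies along it.

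A *pattern* is an expression $\pi=\alpha_0\beta_1^*\alpha_1\cdots\beta_j^*\alpha_j$. Its *instances* are obtained by replacing the stars with non-negative integers. It is *closed* if each $\beta_i$ labels a closed path at the signature of $\alpha_0\cdots\alpha_{i-1}$. All instances of a closed pattern have the same signature. Let $Z(\pi)$ be the Zariski closure in $\mathbb Q^d$ of the outputs $y_M(\alpha)$ of its instances.

**Lemma 7.1.** *If $\pi$ is closed, then $Z(\pi)$ is irreducible.*

*Proof.* Let $\bar y=y_M(\alpha_0\cdots\alpha_{i-1})$. Since $\beta_i$ preserves the signature, $F_{\beta_i}(\bar y)\equiv\bar y\pmod9$, and the Jacobian matrix of $F_{\beta_i}$ at $\bar y$ is the identity modulo $3$. By Taylor expansion,
$$f(X)=\bigl(F_{\beta_i}(\bar y+3X)-\bar y\bigr)/3$$
has integer coefficients and is congruent to $X$ modulo $3$. Poonen's theorem interpolates its iterates. Also, $F_{\alpha_i}(\bar y+3X)=F_{\alpha_i}(\bar y)+3f'(X)$ for an integer polynomial map $f'$.

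Composing these maps for $i=1,\dots,j$ gives $H\in\mathbb Z_3\langle k_1,\dots,k_j\rangle^d$ whose values on $\mathbb N^j$ are the outputs of the instances. Since $\mathbb N^j$ is dense in $\mathbb Z_3^j$, a rational polynomial $P$ vanishes on these outputs exactly when the power series $P\circ H$ is zero. Power series over a field form an integral domain, so the ideal of such polynomials is prime. ∎

**Lemma 7.2.** *For every word $\omega$, there is a closed pattern $\pi$ with the signature of $\omega$ and with $y_M(\omega)\in Z(\pi)$ that has at most $d$ stars and at most $(2d+1)S$ letters.*

*Proof.* Follow the path of $\omega$ through the strongly connected components of the signature automaton. We build $\pi$ from left to right, starting with the empty pattern. On entry to a component, $\pi$ has the signature $s$ of the current prefix of $\omega$, and $Z=Z(\pi)$ contains the output of that prefix.

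While some closed path $\beta$ at $s$ of length less than $2S$ has $F_\beta(Z)\ne Z$, append $\beta^*$ to $\pi$. The new closure contains two distinct irreducible closed sets of dimension $\dim Z$. It is irreducible by Lemma 7.1, so its dimension is larger. Appending an ordinary letter applies an automorphism and preserves the dimension. Hence at most $d$ stars are added in the whole construction.

When no such $\beta$ remains, choose for every $v$ in the component shortest paths $P_v$ from $s$ to $v$ and $P'_v$ from $v$ to $s$. Put $Z_v=F_{P_v}(Z)$. For an edge $v\xrightarrow{x}w$ in the component, both $P_v\,x\,P'_w$ and $P_wP'_w$ are closed paths of length less than $2S$. Thus
$$F_{P'_w}(F_x(Z_v))=Z=F_{P'_w}(Z_w),$$
and injectivity gives $F_x(Z_v)=Z_w$. So whenever $\omega$ is at $v$, its output lies in $Z_v$.

Append $P_v$ for the last state $v$ of $\omega$ in this component, followed by the letter on which $\omega$ leaves it, if any. This restores the invariant. Components are disjoint, so there are fewer than $S$ unstarred letters in total. ∎

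**Theorem 7.1.** *Let $D_I$ be finite, let all assignments in $M$ and $E$ be integer polynomial maps on $\mathbb Z^d$, and let $M$ be reversible. Then $T(M,m)=2^{O(m)}$.*

*Proof.* There are $2^{O(m)}$ patterns with at most $d$ stars and $(2d+1)S$ letters. For each such pattern, each input $x$ and each $e\in E$, select one instance $\alpha$ such that $\alpha x$ exposes $e$, if one exists. The selected words $\alpha x$ form a suite that does not depend on $M'$.

Let $M'$ be inequivalent to $M$. By Lemma 3.1, some $\omega x$ exposes the assignment $e$ used by $M'$ in its last step. Let $e'$ be the assignment used there by $M$, and take $\pi$ from Lemma 7.2. The polynomial map $e(x,\cdot)-e'(x,\cdot)$ is non-zero at $y_M(\omega)\in Z(\pi)$. It is therefore non-zero at the output of some instance of $\pi$.

All instances reach the same states as $\omega$ in both machines. Hence a test was selected for $(\pi,x,e)$, and it detects $M'$ by Lemma 3.1. ∎

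### 7.2 Previous inputs

Suppose instead that assignments read the current input and the $k$ inputs before it, or all earlier inputs if there are fewer. We call this sequence the *window*.

**Proposition 7.1.** *In this model, $T(M,m)=O(r^m)$ for fixed $M$, $G$, $E$ and $k$, where $r=|G|\ge2$.*

*Proof.* Partition the inputs according to the guards of $M$ and $G$ that they satisfy. Let $\Sigma$ contain one input from each class. For each sequence of at most $k+1$ classes and each pair of assignments that differ on a window from these classes, add the inputs of one such window. In a word whose last outputs differ, replace the last window by the selected one and all earlier inputs by class representatives. The last outputs still differ. It therefore suffices to test over the finite set $\Sigma$.

Over $\Sigma$, both machines are DFSMs whose states are pairs of a control state and a word in $\Sigma^{\le k}$. Let $\Sigma_0\subseteq\Sigma$ consist of one input from each guard in $G$. The set $\Sigma_0^{\le m-1}\Sigma^{\le k}$ reaches every reachable state of the implementation DFSM. Adding a state cover of the reference DFSM gives a set $C$ of size $O(r^m)$.

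If $C$ is a state cover of both DFSMs and $W$ is a characterisation set of the reference, agreement on $C\,\Sigma^{\le1}W$ implies equivalence [8, Lemma 3.8]. This suite has size $O(r^m)$. ∎

## 8 Consequences for testing

### 8.1 Testing without extra states

Call a machine over $(G,E)$ *minimal* if no equivalent machine over $(G,E)$ has fewer states. For DFSMs, the exponent depends on $m-n$. With feedback, the states of a minimal reference model need not reduce it at all.

**Theorem 8.1.** *The instances of Theorem 5.1 and Theorem 6.1(2) can be extended by two Boolean variables and at most two assignments, without increasing the degree, so that their lower bounds hold for a minimal $n$-state reference model whenever $2\le n\le m$. The extended sets $G$ and $E$ depend on neither $m$ nor $n$.*

*Proof.* In the locks of Section 5, repeated input $a$ leads through all $m-1$ states and then becomes undefined. For Theorem 6.1(2), the same holds with $a=c_1$ after attaching an $a$-path of $m-1-N$ new states to the final state. This does not change the keys.

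Add variables $(o_1,o_2)$, initially $(1,0)$. Extend $e_a$ by $(o_1,o_2)\mapsto(o_1,0)$ and every other $e_x$ by $(o_1,o_2)\mapsto(0,0)$. Extend $e^*$ in the same way as $e_c$. Add a *marked* copy of $e_a$, and of $e^*$ if $c=a$, which uses $(o_1,o_2)\mapsto(o_1,o_1)$ instead.

The reference model $M_n$ has states $0,\dots,n-1$ and starts in $0$. Input $a$ leads from $s$ to $s+1$ for $s<n-1$, and all other transitions lead to $n-1$. Each $x$-transition uses $e_x$, and the $a$-transition of state $n-2$ is marked. In each $M_A$, mark the $a$-transition of the state reached by $a^{n-2}$.

In all these machines, $o_1=1$ exactly after the words in $a^*$, and $o_2=1$ exactly after $a^{n-1}$. The other variables behave as before. The proof of Lemma 4.1 therefore applies with $M_n$ as the reference model.

It remains to prove minimality. On repeated input $a$, a machine equivalent to $M_n$ uses a marked assignment at step $n-1$ and at no other step. If its states after $a^i$ and $a^j$ coincided for some $i<j\le n-1$, it would use that assignment again at step $n-1+j-i$. Hence it has at least $n$ states. ∎

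### 8.2 Property-specific test suites

Huang and Peleska also suggest constructions tailored to particular properties. Our locks limit what preset suites of this kind can achieve, even in their original model without feedback.

**Corollary 8.1.** *Consider SFSMs with three inputs, singleton guards and the assignments $y=0$ and $y=1$. For every $m\ge3$, there is a safety property with a deterministic monitor of $O(\log m)$ states such that the following holds. A fixed suite that exhibits a violating trace of every violating machine with at most $m$ states has at least $\lceil m/2\rceil!$ tests.*

*Proof.* Use the locks of Lemma 6.1 with $\lambda=2$, $p=1$, $\ell=\lfloor\log_2(m-1)\rfloor$ and $N=2^\ell\ge m/2$. There are $N!$ of them. Complete each with a sink, and let it output $1$ only on the $c_1$-transition of its final state.

The property forbids output $1$ at the end of an input sequence in $(\Lambda^\ell c_1)^+$. It has a monitor with $\ell+3$ states. A test exhibits a violation exactly when it starts with the key followed by $c_1$. No test does so for two locks. ∎

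By Remark 1, $3^{2m-1}$ tests determine such a machine up to equivalence. Learning it and then model checking it, as in black-box checking [12], thus uses superexponentially fewer tests.

## 9 Related work

**Testing machines with data.** The fault domain and the proposal to add previous outputs are due to Huang and Peleska [4]. Ipate and Holcombe [6] transfer the W-method to stream X-machines under controllability and output-distinguishability conditions. Ipate [5] relaxes controllability. Our instances violate output-distinguishability, since $e^*$ and $e_c$ agree outside the mask. They show that memory and coinciding output values, which these theories handle separately, can be much more expensive together. We know of no earlier superexponential lower bound on the number of tests for a fixed SFSM or stream X-machine.

**Locks and input restrictions.** Lemma 4.1 follows the combination-lock arguments of Moore [10] and Vasilevskii [16]. A mask acts like a restriction on the useful input sequences. Larrauri and Bloem [9] give complete testing methods under regular input restrictions. Sachtleben and Peleska [14] bound their suites for partial reference models by $r^{mn}$. For a fixed finite-state restriction, exponentially many tests in $m$ suffice. The mask of Theorem 5.1 is fixed but not regular, and it forces a test to reveal the targets of the lock's transitions.

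**Weighted and polynomial automata.** Kocsis et al. [7] extend the W-method to weighted and other effectful automata. Benedikt et al. [2] show that zeroness of polynomial automata is Ackermann-hard. The device of recording a failed counter test by multiplying a variable by zero comes from that line of work. Their result concerns the complexity of a decision problem. Ours counts tests, and each of our faults has a witness of polynomial length. Linearising monomials under affine updates is standard in program analysis [11]. The reduction to $p$-adic interpolation in Lemma 7.1 follows Bell [1] and Poonen [13].

## 10 Conclusion

The exponential test-suite bound obtained from finite representative input sets does not extend to assignments that read previous outputs. With one product in otherwise linear assignments, a fixed one-state model can require $(m!)^{r-1}2^{-o(m)}$ tests. This is the worst case up to a factor $2^{O(m)}$. The polynomial bound for testing without extra states fails even for linear assignments on Boolean values. Exponential suites still exist for affine assignments, for bounded input windows, and for reversible integer polynomial models over finite input domains.

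**Limitations.** The lower bounds concern constructed instances. Theorem 5.1 uses unbounded integers and $40r-39$ variables, while the three-variable example has a smaller constant in the exponent. The affine lower bounds require at least three inputs. Proposition 3.1 and Theorem 7.1 bound the number of tests, but neither their length nor the time needed to find them.

**Future work.** We leave open whether polynomial assignments on one or two output variables can force superexponentially many tests. For fixed affine instances with $r$ inputs, the largest growth rate per state lies between $(r-1)^{d-1}$ and $r^{d+1}$, and its exact value remains to be determined.

## 11 Declaration of AI use

This article, including its proofs, was produced by an AI system. The proofs have not been machine-checked.
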